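# The Strength of Weak Agents in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing boosting algorithms for reinforcement learning aggregate weak classifiers. Their guarantees need a state distribution that covers the optimal policy, and a policy class that is nearly closed under greedy improvement.

We boost weak *agents* instead. These are reinforcement learning algorithms that attain only an $\alpha$-fraction of the best performance in a policy class. We give a black-box reduction, with polynomial overhead, that turns such an agent into one whose policy is within $\varepsilon$ of the best in the class. It uses ordinary episodes and needs no coverage, completeness, resets or description of the class.

In general Markov decision processes, the reduction applies to proper agents that tolerate one irrelevant bit in the state. When states record the history, it applies to arbitrary agents, which need only work on the dynamics at hand. Consequently, weak and strong polynomial-time reinforcement learning are equivalent for every family of deterministic policy classes closed under adding irrelevant bits.

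## 1 Introduction

In supervised learning, an algorithm with a small edge over guessing can be converted into one that is nearly optimal [15, 10, 3]. Brukhim, Hazan and Singh [2] brought this idea to reinforcement learning (RL). Their subroutine is a weak classifier, so the booster must handle everything sequential. The resulting bounds depend on a distribution mismatch coefficient and a policy completeness error of the Markov decision process (MDP).

They asked whether the subroutine could instead be an RL agent with a multiplicative guarantee. They also asked whether exploration could remove the mismatch coefficient. The first question is the RL form of the one that started boosting: *does weak learnability imply strong learnability?*

We answer both questions affirmatively for the two kinds of agent described in the abstract. The booster extracts its exploration from the weak agent itself.

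### 1.1 Challenges and techniques

Three obstacles separate this problem from supervised boosting.

(a) There is no given distribution to reweight. The states that matter may be exponentially hard to reach.

(b) Value is linear in the distribution of trajectories, but there are exponentially many action sequences. A potential argument over all of them gives an exponential bound.

(c) What the booster has left to learn depends on the path taken, whereas the weak agent is only promised to work in MDPs.

For (a), we run the weak agent with all rewards set to zero. It must still visit every region in which a policy of the class could have earned a substantial reward.

For (b), we use the agent to build a list of policies that reproduce the behavior of the class between frequently visited states. The list is short, because a long list would yield an MDP that defeats the weak agent.

For (c), we replay recorded trajectories to the agent and *splice* them. A trajectory that meets an earlier one inherits the earlier one's past. This preserves the law of each trajectory and gives each state a unique history. Path-dependent rewards then become Markov.

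### 1.2 Our contributions

Table 1 summarizes the results. Our bounds depend on the number of states and the size of the policy class $\Pi$ only through the cost of the weak agent.

| | Access to $\Pi$ | Further requirement | Guarantee |
|---|---|---|---|
| [2, 4, 5] | weak supervised learner | bounded mismatch | optimum, up to $\varepsilon$ plus a completeness term |
| [8, 12] | evaluation of every policy | structural bounds on $\Pi$ | best in $\Pi$, up to $\varepsilon$ |
| Theorem 3 | proper weak agent | agent tolerates one irrelevant bit | best in $\Pi$, up to $\varepsilon$ |
| Theorem 4 | any weak agent for the given dynamics | states record the history | best in $\Pi$, up to $\varepsilon$ |

*Table 1: Approaches to learning with a policy class.*

A weak agent is a stronger subroutine than a weak classifier. Some strengthening is unavoidable: classification needs $O(\log|\Pi|)$ examples at constant accuracy, while agnostic RL can need exponentially many episodes even with exploratory resets [11].

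Our polynomials have high degree. The results establish what can be boosted and are not meant as practical algorithms.

### 1.3 Related work

Our definition adapts the agnostic weak learners of Kalai and Kanade [10], Hazan and Singh [6], and [2]. Ghai and Singh [4, 5] improved the sample complexity of [2] under the same structural assumptions.

The closest work on exploration is POPLER, by Jia et al. [8], and Segment Cover, by Li et al. [12]. Both cut trajectories at selected states and share data across the pieces. Segment Cover also grows a list of policies that produce uncovered pieces, and our Algorithm 2 has the same shape. Those algorithms evaluate every member of $\Pi$. We must find the list, bound its length and optimize using only an approximate agent.

Several other ingredients come from earlier work:

- The outer loop is policy search by dynamic programming [1], analyzed with the performance difference lemma [9].
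- The inner loop is online gradient descent [19] against tests, as in multiaccuracy and multi-group learning [17, 7, 14].
- The importance weights are the balance heuristic [18].
- The bound on the list length uses common random transitions [13] and a hidden combination lock [16, 8].
- Lemma 6 is the usual indistinguishability argument for lower bounds, used constructively.

## 2 Preliminaries

**Markov decision process.** The finite state space has layers $S=S_1\sqcup\dots\sqcup S_H$, and $A$ is a finite action set. An MDP specifies an initial distribution and, for each state and action, a joint law of the reward and the next state. Transitions go to the next layer. Rewards are nonnegative and sum to at most $1$ in every possible episode.

The target MDP $M$ is *full-length*: its episodes run from layer $1$ through layer $H$. Auxiliary MDPs may start in a later layer and may stop at any time, even before the first state. One spare state per layer would simulate both.

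A policy maps states to distributions over $A$. A policy *with memory* may also use the earlier states and actions of the episode. We write $V^\pi$ for the expected total reward and $\pi_{Rand}$ for the uniform policy. The class $\Pi$ consists of deterministic policies without memory. Let $V_\Pi=\max_{\pi\in\Pi}V^\pi$, and let $\pi^*$ attain this maximum in $M$.

A *path* is a sequence of consecutive states and actions. For a path $e$, let $x^\pi(e)$ be the product of $\pi(a_i|s_i)$ over its actions. A deterministic $\pi$ *agrees with* $e$ if $x^\pi(e)=1$.

**Mode of accessing the MDP.** The booster can only play episodes of $M$ from its initial distribution. It can store states and compare them for equality. Discounted problems fit this model after truncating the horizon and appending the time to the state.

### 2.1 Weak learning

**Definition 1 (Weak agent).** Let $\alpha\in(0,1]$. An algorithm $\mathcal W$ is an *$\alpha$-weak agent* for $\Pi$ on a family of MDPs if the following holds. Given $\xi\in(0,1)$ and $m(\xi)$ episodes with any MDP in the family, it returns a policy $\hat\pi$, possibly with memory, such that

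$$\mathbb E\,V^{\hat\pi}\ge\alpha V_\Pi-\xi, \tag{1}$$

$$\mathbb E\max\{V^{\hat\pi},V^{\pi_{Rand}}\}\ge\alpha V_\Pi+(1-\alpha)V^{\pi_{Rand}}-\xi. \tag{2}$$

The agent is *proper* if $\hat\pi\in\Pi$, and *strong* if $\alpha=1$.

The direct analogue of the condition in [2] is $\mathbb EV^{\hat\pi}\ge\alpha V_\Pi+(1-\alpha)V^{\pi_{Rand}}-\xi$. It implies both (1) and (2). We use the weaker form because a proper agent can meet it even when $V_\Pi<V^{\pi_{Rand}}$.

Throughout, $m(\xi)=\lceil(D/\xi)^c\rceil$ for known $D,c\ge1$. This also bounds the running time of $\mathcal W$ and the time to compute the action probabilities of $\hat\pi$. On any feedback whatsoever, $\mathcal W$ respects these bounds and returns a policy, which lies in $\Pi$ if $\mathcal W$ is proper. Its behavior during training is unrestricted.

Let $\mathcal W^+(\xi)$ run $\mathcal W(\xi)$, test $\hat\pi$ and $\pi_{Rand}$ for $\lceil\xi^{-2}\rceil$ episodes each, and return the empirically better one. The estimated difference has mean absolute error at most $\xi$. By (2), the output of $\mathcal W^+$ therefore satisfies

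$$\mathbb E\,V^{\hat\pi}\ge\alpha V_\Pi+(1-\alpha)V^{\pi_{Rand}}-2\xi. \tag{3}$$

## 3 Algorithm & Main Results

### 3.1 Policy aggregation

**Definition 2 (Cover).** A *cover* consists of a set $C\subseteq S$ of *checkpoints* and, for each layer $j$, a nonempty list $O_j$ of at most $K$ deterministic policies, called *options*.

Consider an episode at layer $h$.

- Its *root* $v$ is the last pair $(s_i,a_i)$ with $i<h$ and $s_i\in C$, and we put $j(v)=i+1$. If there is no such pair, then $v=\top$ and $j(v)=1$.
- Its *segment* is $e=(s_j,a_j,\dots,a_{h-1},s_h)$, where $j=j(v)$.
- Each root has a set $L_v$ of *landmark* states. The *tail* $z(e)$ is the part of $e$ from its last landmark onward, or all of $e$ if it has none.
- Its *memory* is $(v,z(e))$.

The next memory is a function of the current memory, the action and the next state. The boosted policy $\bar\pi$ has one rule $\bar\pi_{h,v}(a|z)$ for each layer and root. Each rule is a random choice among greedy policies, whose scores are built from weak policies by repeated addition and clipping.

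The *defect* of a cover is the maximum over $h$ of the probability, under $\pi^*$, that no option in $O_{j(v)}$ agrees with the segment at layer $h$.

### 3.2 Main results

The parameters $\varepsilon_0,\dots,\varepsilon_3,m_0,\dots,m_3,\beta,\theta,K,J,N,T$ are listed in Appendix A.

> **Algorithm 1: Agent Boosting**
> 1. Compute a cover by Algorithm 2.
> 2. For each root $v$ with $j(v)\le H$, run every option in $O_{j(v)}$ from $v$ to the end, $N$ times. Let $L_v$ be the set of states seen.
> 3. For $h=H,\dots,1$ and each root $v$ with $j(v)\le h$, compute $\bar\pi_{h,v}$ by Algorithm 3.
> 4. Return $\bar\pi$.

In the first theorem, policies in $\Pi$ act on $S\times\{0,1\}$ by ignoring the bit, and $S$ is identified with $S\times\{0\}$.

**Theorem 3.** *Let $\mathcal W$ be a proper $\alpha$-weak agent for $\Pi$ on all MDPs over $S\times\{0,1\}$. For every full-length MDP $M$ over $S$ and every $\varepsilon\in(0,1)$, Algorithm 1 returns a policy with memory such that*

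$$\mathbb E\,V^{\bar\pi}\ge V_\Pi-\varepsilon .$$

*The number of episodes, the running time and the time to execute $\bar\pi$ are at most $\big(2DH|A|/(\alpha\varepsilon)\big)^{O(c^3)}$.*

Call $M$ *history-based* if each state records the states and actions that preceded it. Autoregressive generation is an example. A *variant* of $M$ has the same initial distribution and transitions, except that it may stop at some state-action pairs. Its rewards are arbitrary.

**Theorem 4.** *Let $M$ be full-length and history-based. Let $\mathcal W$ be any $\alpha$-weak agent for $\Pi$ on the variants of $M$. Then the conclusions of Theorem 3 hold, with line 1 of Algorithm 1 replaced by the construction in Appendix C.*

Now consider classes $\Pi_{n,H}$ for which every layer is a copy of $\{0,1\}^n$. Such a family is *closed under irrelevant bits* if, for $n'\ge n$, each policy of $\Pi_{n,H}$ applied to the first $n$ bits belongs to $\Pi_{n',H}$.

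**Corollary 5.** *For a family closed under irrelevant bits, the following are equivalent.*

1. *There is a $1/\mathrm{poly}(n,H)$-weak agent on all full-length MDPs that runs in time $\mathrm{poly}(n,H,|A|,1/\xi)$.*
2. *There is a strong agent on all full-length MDPs that runs in time $\mathrm{poly}(n,H,|A|,1/\xi)$.*

Theorem 3 is the harder result. It also covers agents, such as tabular ones, that are efficient only because different histories reach the same state.

High-probability versions follow by repetition. A single run has $V^{\bar\pi}\ge V_\Pi-2\varepsilon$ with probability at least $\varepsilon/3$, and runs can be compared by rollouts.

### 3.3 Building the cover

Run $\mathcal W(\varepsilon_0)$ on $M$ while reporting every reward as zero, and then execute its output once. Let $\nu_j$ be the law of the layer-$j$ state in a uniformly chosen one of these $m_0+1$ episodes. The booster can start a rollout from $\nu_j$ by choosing the episode in advance and taking control at layer $j$.

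Fix $j$, a list $O_j$ and a set $C_j$ of states. Let $n(e)$ be the number of options in $O_j$ that agree with a path $e$. A path $(s_j,a_j,\dots,s_i,a_i)$ is *novel* if it avoids $C_j$ and

$$n(s_j,a_j,\dots,s_i)\ge1,\qquad n(s_j,a_j,\dots,s_i,a_i)=0 .$$

Let $\mathrm{Nov}(\pi)$ be the probability that a rollout of $\pi$ from $\nu_j$ has a novel prefix. A rollout has at most one.

A *novelty replay* is the following random MDP. Run a uniformly chosen option from $\nu_j$, and cut the rollout just before its first state in $C_j$. This gives a record $(s_j,b_j,\dots,s_l,b_l)$. The MDP starts at $s_j$, or stops at once if the record is empty. At $s_i$:

- Action $b_i$ pays $0$ and leads to $s_{i+1}$, or stops if $i=l$.
- Any other action $a$ stops. It pays $1/n(s_j,b_j,\dots,s_i)$ if $(s_j,b_j,\dots,s_i,a)$ is novel, and $0$ otherwise.

> **Algorithm 2: Cover**
>
> For each $j\in[H]$, let $O_j$ contain one arbitrary output of $\mathcal W$, and let $C_j=\emptyset$. While $|O_j|<K$:
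> 1. Estimate, to within $\theta/4$, the visit probabilities of the newest option from $\nu_j$. Add to $C_j$ all states with estimate at least $3\theta/4$.
> 2. Run $\mathcal W(\varepsilon_2)$ independently $J$ times, using a fresh novelty replay in every episode. Estimate $\mathrm{Nov}$ of each output to within $\beta/2$.
> 3. If some estimate is at least $3\beta/2$, append one such output to $O_j$. Otherwise leave the while loop.
>
> Return $C=\bigcup_jC_j$ and $O_1,\dots,O_H$.

To start from a root $(s,a)$, the booster repeats the rollout that put $s$ into $C$ until it meets $s$, and then plays $a$. The total number of episodes is capped as described in Appendix B.

### 3.4 Internal boosting and the trajectory sampler

Fix $h$ and $v$, and let $j=j(v)$. For a path $e=(s_j,a_j,\dots,s_h)$, define

$$w(e)=\begin{cases}1/n(e)&\text{if }n(e)\ge1\text{ and }s_j,\dots,s_{h-1}\notin C,\\0&\text{otherwise.}\end{cases}$$

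The sampler keeps a *store* of paths that begin at layer $j$. Any two stored paths through the same state coincide up to that state. For a path $r$, we obtain $\mathrm{splice}(r)$ by replacing the part of $r$ up to its last stored state with the stored path to that state. If $r$ has no stored state, then $\mathrm{splice}(r)=r$. Adding $\mathrm{splice}(r)$ to the store preserves its defining property.

> **Algorithm 3: Internal Boost**
>
> Set $f_1\equiv0$. For $t=1,\dots,T$:
> 1. Let $g_t(z)=\arg\max_af_t(z,a)$. Draw $\sigma$ uniformly from $O_j$, and empty the store.
> 2. Run $\mathcal W^+(\varepsilon_3)$, serving each of its $m_3$ episodes by Algorithm 4. Call its output $\hat\pi$. Put $\varphi=\varphi^{\hat\pi}-(1-\alpha)\varphi^{\pi_{Rand}}$, where
> $$\varphi^\pi(e,a)=w(e)\,x^\pi(e)\,\big(\pi(a|s_h)-\mathbb 1\{a=g_t(z(e))\}\big).$$
> 3. Run $\sigma$ once more from $v$ to layer $h$, obtaining a path $\rho$. For a tail $z$ with first state $u$, define
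> $$\psi_t(z,a)=\begin{cases}x^\sigma(z)\,\varphi(z,a)&u\notin L_v,\\ x^\sigma(z)\,\varphi(\mathrm{splice}(\rho_{\le u})\circ z,a)&u\in L_v\text{ and }\rho\text{ visits }u,\\0&\text{otherwise.}\end{cases}$$
> 4. Set $f_{t+1}=\Gamma\big[f_t+\psi_t/(2\sqrt T)\big]$, where $\Gamma$ clips each value to $[0,1]$.
>
> Return the rule that plays $g_t(z)$ for a uniformly random $t\in[T]$.

Here $\rho_{\le u}$ is the prefix of $\rho$ ending at $u$, and $\circ$ joins two paths at their common state. The functions $f_t$ are stored implicitly. To evaluate them at $z$, one repeats the updates at that single tail.

> **Algorithm 4: Trajectory Sampler (one episode)**
> 1. Run $\sigma$ in $M$ from $v$ to layer $h$, obtaining $r$. Store $e=\mathrm{splice}(r)$, and let $z=z(e)$.
> 2. At the last state, play a uniform action $b$. Finish the episode with the rules already built, updating the memory from $(v,z)$. Let $Y$ be the total reward from layer $h$ on.
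> 3. Show the states of $e$ to the agent in order. If its action departs from $e$ before layer $h$, pay $1/2$ and stop.
> 4. If it reaches layer $h$ and plays $a$, stop and pay
> $$\tfrac12+\tfrac12\,w(e)\,\big(Y-f_t(z,b)\big)\big(\mathbb 1\{a=b\}-\mathbb 1\{g_t(z)=b\}\big).$$

## 4 Sketch of the analysis

**Restart distributions.** Until it is paid, the agent cannot distinguish zero rewards from a reward that it has yet to find. Its own behavior therefore supplies an approximate version of the restart distribution assumed in [2].

**Lemma 6.** *For every $j$, every $q:S_j\to[0,1]$ and every $\pi\in\Pi$,*

$$\alpha\,\mathbb E^\pi[q(s_j)]\le(m_0+1)\,\mathbb E_{s\sim\nu_j}[q(s)]+\varepsilon_0 .$$

**From states to paths.** Without completeness, covering states is insufficient [11], so we cover segments. Novelty replays let the agent find a missing option whenever the class has substantial novelty. The length of the list is controlled at accuracy $\varepsilon_1$, which is fixed before $K$. We can then afford accuracies that shrink with $K$ in all the replays.

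**Lemma 7.** *In the setting of Theorem 3, with probability at least $1-\varepsilon/4$, Algorithm 2 returns a cover with defect at most $\varepsilon/(4H)$ and $|C|\le2KH^2/\theta$. On the same event, each checkpoint is visited with probability at least $\theta/2$ by the rollout that put it into $C$.*

**Internal boosting.** Fix $h$ and $v$. Let $p(e)$ be the product of the transition probabilities along $e$, including that of entering $s_j$ from $v$. Let $Q(z,a)$ be the expected reward from layer $h$ on, when $a$ is played at memory $(v,z)$ and $\bar\pi$ is followed afterwards. Define

$$\mathrm{gap}(h,v)=\sum_{e:\,w(e)>0}p(e)\,x^{\pi^*}(e)\Big(Q(z(e),\pi^*(s_h))-\sum_a\bar\pi_{h,v}(a|z(e))\,Q(z(e),a)\Big).$$

This measures the new rule under the unknown distribution of $\pi^*$. If the current greedy rule has a large gap, then $\pi^*$ earns more than $1/2$ in the replay. The weak agent then supplies a test that correlates with $Q-f_t$. A regret bound limits how often this can happen.

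**Lemma 8.** *In the setting of either theorem, conditionally on any cover whose roots the booster can reach, $\mathbb E\,\mathrm{gap}(h,v)\le\varepsilon/(4H^2)$ for all $h$ and $v$.*

The performance difference lemma combines these bounds in Appendix B.

## 5 Conclusions

Weak agents can be boosted with polynomial overhead and without coverage or completeness. The following questions remain open.

- Can Theorem 3 dispense with properness or with the extra bit? The bit appears only in Claim 10, where any sample-efficient weak agent would serve, however slow.
- Must the boosted policy have memory?
- What is the smallest possible overhead, and does a similar theorem hold for stochastic policy classes?

## References

[1] J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.

[2] N. Brukhim, E. Hazan, K. Singh. A boosting approach to reinforcement learning. NeurIPS, 2022. arXiv:2108.09767.

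[3] V. Feldman. Distribution-specific agnostic boosting. Innovations in Computer Science, 2010.

[4] U. Ghai, K. Singh. Sample-efficient agnostic boosting. NeurIPS, 2024.

[5] U. Ghai, K. Singh. Sample-optimal agnostic boosting with unlabeled data. arXiv:2503.04706, 2025.

[6] E. Hazan, K. Singh. Boosting for online convex optimization. ICML, 2021.

[7] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[8] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[10] A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS, 2009.

[11] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

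[12] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[13] A. Ng, M. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. UAI, 2000.

[14] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.

[15] R. Schapire. The strength of weak learnability. Machine Learning, 1990.

[16] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

[17] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[18] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

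## A Notation: List of Parameters

Each parameter depends only on those above it.

| Value | Role |
|---|---|
| $\varepsilon_0=\alpha\varepsilon/(8H^2)$, $m_0=m(\varepsilon_0)$ | zero-reward run |
| $\beta=\alpha\varepsilon_0/(4(m_0+1))$ | novelty threshold |
| $\varepsilon_1=\alpha\beta/4$, $m_1=m(\varepsilon_1)$ | accuracy used to bound the lists |
| $K=2+\lceil2H(m_1+1)/(\alpha\beta)\rceil$ | maximum list length |
| $\varepsilon_2=\beta/(2K)$, $m_2=m(\varepsilon_2)$ | novelty replays |
| $\theta=\varepsilon_2^3/(4K^2H(m_2+1)^4)$ | checkpoint threshold |
| $\delta=\varepsilon/(12HK)$, $J=\lceil\ln(1/\delta)/\beta\rceil$ | failure probability, number of trials |
| $\varepsilon_3=\alpha\varepsilon/(48\lvert A\rvert KH^2)$, $m_3=m(\varepsilon_3)+2\lceil\varepsilon_3^{-2}\rceil$ | internal boosting |
| $N=\lceil2Hm_3/\varepsilon_3\rceil$ | rollouts for landmarks |
| $T=\lceil(K(KHN+1)/\varepsilon_3)^2\rceil$ | rounds of internal boosting |

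We will use that $\varepsilon_2\le\varepsilon_1$ and $K\ge(m_0+1)/\varepsilon_0$. All parameters and their reciprocals are at most $(2DH|A|/(\alpha\varepsilon))^{O(c^3)}$, since $m(\cdot)$ is nested at most three times.

## B Analysis for Proper Weak Agents (Proof of Theorem 3)

Condition on a cover satisfying Lemma 7. The memories form an MDP in which both $\pi^*$ and $\bar\pi$ are policies without memory. Write $y_h$ for the memory at layer $h$. Telescoping the value function of $\bar\pi$ along an episode of $\pi^*$ gives

$$V^{\pi^*}-V^{\bar\pi}=\sum_{h=1}^H\mathbb E^{\pi^*}\big[Q^{\bar\pi}(y_h,\pi^*(s_h))-V^{\bar\pi}(y_h)\big].$$

In each term, the segments that agree with no option contribute at most the defect.

Let $d^*(v)$ be the probability that $\pi^*$ takes the pair $v$, with $d^*(\top)=1$. If $w(e)>0$, then root $v$ and segment $e$ occur with probability $d^*(v)p(e)x^{\pi^*}(e)$. Hence

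$$V_\Pi-V^{\bar\pi}\le H\cdot\mathrm{defect}+\sum_{h=1}^H\ \sum_{v:\,j(v)\le h}d^*(v)\,\mathrm{gap}(h,v).$$

For each $h$, the weights $d^*(v)$ sum to at most $H$. Lemma 8 gives

$$V_\Pi-\mathbb E[V^{\bar\pi}\mid\text{cover}]\le H\cdot\mathrm{defect}+\varepsilon/4. \tag{4}$$

By Lemma 7, the right side is at most $\varepsilon/2$.

There are at most $1+|A||C|$ roots. Starting from one costs at most $2(m_0+1)/\theta$ episodes in expectation. Each root needs at most $KN+HT(m_3+1)$ starts. The expected number of episodes after line 1 of Algorithm 1 is thus at most

$$E=\big(1+2|A|KH^2/\theta\big)\,\big(KN+HT(m_3+1)\big)\,\frac{2(m_0+1)}{\theta}.$$

We cap this part at $4E/\varepsilon$ episodes, and return an arbitrary policy if the cap is exceeded. By Markov's inequality, this costs at most $\varepsilon/4$ in expected value. Failure of Lemma 7 costs another $\varepsilon/4$, so the total loss is at most $\varepsilon$.

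Algorithm 2 has at most $HK$ iterations, each of polynomial cost (Section D.4). Evaluating a rule takes $T$ updates, each with $O(KH)$ policy evaluations and polynomially many other operations. The stated resource bounds follow. ∎

## C Analysis for Arbitrary Weak Agents (Proofs of Theorem 4 and Corollary 5)

**Proof of Theorem 4.** Consider the zero-reward run of Section 3.3, and choose one of its $m_0+1$ episodes uniformly. Freeze the internal state of the agent at the start of that episode, together with the random bits it will use. For the last episode, freeze the coins of the output policy.

Since states record the history, this defines a deterministic policy. Extend it arbitrarily to histories that it would not produce, and let $\Lambda$ be its law. Take $C=\emptyset$, and let $O_1$ consist of $K$ independent draws from $\Lambda$. The only root is $\top$, so no other list is needed.

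For $s\in S_H$, let $e_s$ be its history, and let $y(s)$ be the probability that a draw from $\Lambda$ agrees with $e_s$. Then $\nu_H(s)=p(e_s)y(s)$. Put

$$q(s)=x^{\pi^*}(e_s)\,(1-y(s))^K .$$

An option that agrees with $e_s$ agrees with all its prefixes. So the expected defect is at most $\mathbb E^{\pi^*}q(s_H)$. Using $y(1-y)^K\le1/K$,

$$\mathbb E_{\nu_H}q=\sum_sp(e_s)\,x^{\pi^*}(e_s)\,y(s)(1-y(s))^K\le1/K .$$

The proof of Lemma 6 uses only variants of $M$. That lemma bounds the expected defect by $2\varepsilon_0/\alpha\le\varepsilon/(4H)$. Averaging (4) over the cover proves the guarantee. An option is evaluated by resuming the frozen agent, so the resource bounds also hold. ∎

**Proof of Corollary 5.** A strong agent is weak. For the converse, take an MDP over $\{0,1\}^n$. Append to each state its history and one further bit, set to $0$. This gives a history-based MDP $M'$ on $n'=O(H(n+\log|A|))$ bits, which we can simulate.

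Any variant of $M'$ becomes full-length if each stop is replaced by a move to reward-free states whose last bit is $1$. No value changes. By closure, $\Pi_{n',H}$ contains $\Pi_{n,H}$. The weak agent for $\Pi_{n',H}$ is therefore weak for $\Pi_{n,H}$ on the variants of $M'$.

Apply Theorem 4. Its output is a policy with memory for the original MDP. Its action probabilities are computed by averaging over $t\in[T]$. ∎

## D Proofs of Supporting Claims

### D.1 Restart distributions (Lemma 6)

Let $M_q$ have the dynamics of $M$ and a single reward, at layer $j$, distributed as $\mathrm{Bernoulli}(q(s_j))$. Run $\mathcal W(\varepsilon_0)$ on $M_q$, and then execute its output once. By (1), the last episode is rewarded with probability at least $\alpha\mathbb E^\pi q(s_j)-\varepsilon_0$.

Couple this with the zero-reward run, in which the same Bernoulli variables are drawn but hidden. The runs coincide until one of these variables equals $1$. A union bound in the zero-reward run shows that this happens with probability at most $(m_0+1)\mathbb E_{\nu_j}q$. ∎

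### D.2 Independent copies of a sparse MDP

**Claim 9.** *Let $G$ be a random MDP whose reachable states lie in $U(G)\times\{0,1\}$. Suppose that $|U(G)|\le\ell$ always, and $\Pr[s\in U(G)]\le\vartheta$ for every $s\in S$. Let $m=m(\xi)$, and assume*

$$\ell\vartheta\le\frac{\xi^3}{4(m+1)^4}.$$

*Run $\mathcal W(\xi)$ with an independent copy of $G$ in each episode. Then, for a further independent copy $G$ and every $\pi\in\Pi$,*

$$\mathbb E\,V^{\hat\pi}(G)\ge\alpha\,\mathbb E\,V^\pi(G)-2\xi .$$

*Proof.* Draw independent copies $G_1,\dots,G_b$, where $b=\lceil(m+1)^2/\xi\rceil\le2(m+1)^2/\xi$. Consider a second experiment in which each episode uses a uniformly chosen $G_i$.

The sets $U(G_i)$ are pairwise disjoint except with probability $b^2\ell\vartheta/2\le\xi/2$. When they are disjoint, the second experiment is a single MDP whose values are the averages of those of the $G_i$. By (1), executing the output in an additional episode earns at least $\alpha\mathbb EV^\pi(G)-3\xi/2$ in expectation.

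The $m+1$ indices are distinct except with probability $(m+1)^2/(2b)\le\xi/2$. Conditioned on this, the second experiment has the law of the first. ∎

### D.3 The lists are short

**Claim 10.** *There are no policies $\pi_1,\dots,\pi_K\in\Pi$ with the following property. For each $k\ge2$, we have $\mathrm{Nov}(\pi_k)\ge\beta$ with respect to the list $\pi_1,\dots,\pi_{k-1}$ and some checkpoint set containing every state that one of these policies visits from $\nu_j$ with probability at least $\theta$.*

*Proof.* Suppose such policies exist. Draw $s_j\sim\nu_j$ and, independently for each pair $(s,a)$, one successor according to $M$. In this table, $\pi_k$ has a trajectory $\tau_k$. Since each layer is visited once, $\tau_k$ has the law of a rollout from $\nu_j$.

Let $U$ consist of the states $s$ such that, for some $i$, $s$ lies on $\tau_i$ and $\pi_i$ visits $s$ with probability less than $\theta$. Then $|U|\le KH$ and $\Pr[s\in U]\le K\theta$.

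For $k\ge2$, let $e_k$ be the novel prefix of $\tau_k$. It exists with probability at least $\beta$. These prefixes have two properties.

- *All states of $e_k$ lie in $U$.* Some $\pi_i$ with $i<k$ agrees with all but its last action, so its states lie on $\tau_i$. They avoid the checkpoint set, so $\pi_i$ visits each with probability less than $\theta$.
- *The paths $e_k$ are distinct.* For $i<k$, the policy $\pi_i$ agrees with $e_i$ and does not agree with $e_k$.

Define an MDP $G_k$ that follows the table and stops instead of entering a state outside $U$. Give each state an independent uniform key $\kappa(s)\in\{0,1\}$. Let the *flag* be $0$ while all actions so far agree with $\pi_k$, and $1$ afterwards. The state shown is $(s,\kappa(s)\oplus\text{flag})$.

Pay $1$ for the last state-action pair of $e_k$ when the flag is $0$, and pay nothing otherwise. Given the keys, the state shown determines the flag, so $G_k$ is an MDP. An episode is rewarded exactly when its path begins with $e_k$. In particular, $\mathbb EV^{\pi_k}(G_k)\ge\beta$.

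We have $K^2H\theta\le\varepsilon_1^3/(4(m_1+1)^4)$, so Claim 9 applies with $\xi=\varepsilon_1$. Run $\mathcal W$ on independent copies of $G_k$, and then execute its output once. Some episode is rewarded with probability at least $\alpha\beta-2\varepsilon_1=\alpha\beta/2$.

Each key is used at most once, so the bits shown are uniform and independent of the tables and the past. Until the first reward, the interaction therefore coincides with a null experiment that shows uniform bits and pays nothing. The null experiment does not depend on $k$.

Each of its $m_1+1$ paths begins with at most $H$ of the distinct paths $e_k$ of that episode's table. Summing over $k\ge2$ gives

$$(K-1)\,\alpha\beta/2\le(m_1+1)H,$$

which contradicts the choice of $K$. ∎

### D.4 Guarantee for the cover (Lemma 7)

**Finding an option.** Consider an iteration in which $C_j$ contains every state that some current option visits with probability at least $\theta$. Let $G$ be a novelty replay.

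Take a novel path $(e,a)$, and let $p(e)$ include the initial factor $\nu_j(s_j)$. The record begins with $e$ with probability $p(e)n(e)/|O_j|$, and then $(e,a)$ pays $1/n(e)$. Summing over the novel paths that agree with $\pi$ gives

$$\mathbb E\,V^\pi(G)=\mathrm{Nov}(\pi)/|O_j|\qquad\text{for all }\pi\in\Pi .$$

The replay uses at most $H$ states, each with probability at most $\theta$. Claim 9 with $\xi=\varepsilon_2$ yields

$$\mathbb E\,\mathrm{Nov}(\hat\pi)\ge\alpha\,\mathrm{Nov}(\pi^*)-2K\varepsilon_2=\alpha\,\mathrm{Nov}(\pi^*)-\beta .$$

If $\mathrm{Nov}(\pi^*)>4\beta/\alpha$, this is at least $3\beta$. Each trial then has $\mathrm{Nov}(\hat\pi)\ge2\beta$ with probability at least $\beta$. All $J$ trials fail with probability at most $\delta$.

**Estimates.** With $b$ rollouts, the squared errors of the empirical visit frequencies have expected sum at most $H/b$. So $b=\lceil16H/(\delta\theta^2)\rceil$ rollouts make line 1 accurate at all states, except with probability $\delta$. By Hoeffding's inequality, $\lceil2\beta^{-2}\ln(2J/\delta)\rceil$ rollouts per candidate do the same for line 2.

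There are at most $HK$ iterations. None of these three failures occurs, with probability at least $1-3HK\delta=1-\varepsilon/4$. We work on this event.

**Consequences.** Each state added in line 1 has visit probability at least $\theta/2$. An iteration therefore adds at most $2H/\theta$ states, which bounds $|C|$.

Each appended option has novelty at least $\beta$, and it belongs to $\Pi$ by properness. By Claim 10, no list reaches length $K$. Thus every while loop ends in line 3, and at that point $\mathrm{Nov}(\pi^*)\le4\beta/\alpha$.

Let $q_j(s)$ be the probability that $\pi^*$, started at $s\in S_j$, produces a novel prefix for the final $O_j$ and $C_j$. Then $\mathbb E_{\nu_j}q_j\le4\beta/\alpha$, and Lemma 6 gives

$$\mathbb E^{\pi^*}q_j(s_j)\le\frac{4(m_0+1)\beta/\alpha+\varepsilon_0}{\alpha}=\frac{2\varepsilon_0}{\alpha}.$$

Suppose a segment starting at layer $j$ agrees with no option in $O_j$. Its states before the last avoid $C\supseteq C_j$. Its shortest prefix that agrees with no option is therefore novel. A union bound over $j$ bounds the defect by $2H\varepsilon_0/\alpha=\varepsilon/(4H)$. ∎

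### D.5 Guarantee for internal boosting (Lemma 8)

Fix $h$ and $v$. The function $Q$ is determined before this call of Algorithm 3 and takes values in $[0,1]$. In round $t$, write $\Delta_t=Q-f_t$ and

$$\Phi^\pi(e)=\sum_a\varphi^\pi(e,a)\,\Delta_t(z(e),a),\qquad\Phi=\Phi^{\hat\pi}-(1-\alpha)\Phi^{\pi_{Rand}} .$$

Then $|\psi_t|\le2$ and $|\Phi|\le4$. Define $\mathrm{gap}_t$ like $\mathrm{gap}(h,v)$, with $g_t$ in place of $\bar\pi_{h,v}$. Thus $\mathrm{gap}(h,v)=\frac1T\sum_t\mathrm{gap}_t$.

**Step 1: the sampler simulates a random MDP exactly.** Condition on everything before round $t$, and on $\sigma$. The states visited by $\sigma$ from $v$ form a Markov chain. Let $d(s)$ be its visit probabilities.

Consider each state $s$ with $d(s)>0$ in a layer $i\in(j,h]$. Independently for each such state, draw a *parent* from the conditional law of $s_{i-1}$ given $s_i=s$. For $y\in S_h$ with $d(y)>0$, following parents gives a path $e_y$, whose actions are those of $\sigma$.

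A rollout of $\sigma$ can be generated backwards, by drawing its endpoint and then successive predecessors from these same conditional laws. Splicing keeps those predecessors until a stored state is met, and uses stored predecessors from then on. So Algorithm 4 has the same law as the following experiment: draw all parents first, and in each episode use $e_y$ for an independent $y\sim d$. The store records the parents revealed so far.

Fix the parents. Let $\mu(s)$ be the sum of $d(y)$ over all $y$ whose path $e_y$ contains $s$. Once the agent has reached $s$, the endpoint has law $d$ restricted to those $y$. Hence the agent faces the following MDP.

- It starts at $s\in S_j$ with probability $\mu(s)$.
- Before layer $h$, action $\sigma(s)$ pays $0$ and leads to a child $s'$ of $s$ with probability $\mu(s')/\mu(s)$. Other actions pay $1/2$ and stop.
- At $y\in S_h$, the reward lies in $[0,1]$, and its law depends only on $e_y$ and the action.

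In the setting of Theorem 4, parents are unique and $\mu=d$, so this MDP is a variant of $M$. Thus (3) applies in both settings.

**Step 2: the agent finds a correlated test.** Since $b$ is uniform and $\mathbb E[Y\mid e,b]=Q(z,b)$, the mean final reward for action $a$ is

$$\frac12+\frac{w(e)}{2|A|}\big(\Delta_t(z,a)-\Delta_t(z,g_t(z))\big).$$

The value of a policy $\pi$ in the MDP of Step 1 is therefore

$$\frac12+\frac1{2|A|}\sum_yd(y)\,\Phi^\pi(e_y).$$

Substitute this into (3). The constants cancel, and averaging over the parents gives

$$\mathbb E\sum_yd(y)\Phi(e_y)\ge\alpha\,\mathbb E\sum_yd(y)\Phi^{\pi^*}(e_y)-4|A|\varepsilon_3 .$$

On the left, the unrevealed parents are independent of $\hat\pi$ and of the store. So the left side equals $\mathbb E\,\Phi(\mathrm{splice}(r))$, where $r$ is a fresh rollout of $\sigma$.

On the right, $e_y$ has law $p(e)x^\sigma(e)$. After averaging over $\sigma$, its law is $p(e)n(e)/|O_j|$, and the weight $w$ cancels $n(e)$. Since $g_t$ maximizes $f_t$,

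$$\Delta_t(z,\pi^*(s_h))-\Delta_t(z,g_t(z))\ge Q(z,\pi^*(s_h))-Q(z,g_t(z)).$$

Taking full expectations, we obtain

$$\mathbb E\,\Phi(\mathrm{splice}(r))\ge\frac{\alpha}{|O_j|}\,\mathbb E\,\mathrm{gap}_t-4|A|\varepsilon_3. \tag{5}$$

**Step 3: the test can be made a function of the tail.** Let $B(z)$ be the product of the transition probabilities along a tail $z$. If $z$ has no landmark, it begins at layer $j$, and we also include the probability of entering its first state from $v$.

If $r$ has a last landmark $u$, put $r^\sharp=\mathrm{splice}(r_{\le u})\circ z(r)$. Otherwise put $r^\sharp=r$. In both cases $z(r^\sharp)=z(r)$.

A tail $z$ beginning at a landmark $u$ occurs with probability $d(u)B(z)x^\sigma(z)$. By the Markov property, the prefix $r_{\le u}$ given this tail has the law of $\rho_{\le u}$ given that $\rho$ visits $u$. The latter event has probability $d(u)$. A tail without landmarks occurs with probability $B(z)x^\sigma(z)$. Comparing with the definition of $\psi_t$ gives

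$$\mathbb E\sum_zB(z)\sum_a\psi_t(z,a)\Delta_t(z,a)=\mathbb E\,\Phi(r^\sharp). \tag{6}$$

Moreover, $r^\sharp=\mathrm{splice}(r)$ unless $r$ visits a stored state outside $L_v$. Given the cover and $\sigma$ alone, the rollout $r$, the store and $L_v$ are independent. By Step 1, each of the $m_3$ stored paths has the law of a rollout of $\sigma$. The set $L_v$ contains the states of $N$ independent such rollouts. Hence

$$\Pr[r^\sharp\ne\mathrm{splice}(r)\mid\sigma]\le\sum_sd(s)\cdot m_3d(s)\cdot(1-d(s))^N\le\frac{m_3H}{N}\le\frac{\varepsilon_3}{2}.$$

Since $|\Phi|\le4$, (5) and (6) imply

$$\frac{\alpha}{|O_j|}\,\mathbb E\,\mathrm{gap}_t\le\mathbb E\sum_zB(z)\sum_a\psi_t(z,a)\Delta_t(z,a)+8|A|\varepsilon_3. \tag{7}$$

**Step 4: regret.** Let $\eta=1/(2\sqrt T)$. Clipping does not increase the distance to $Q$, so at every $(z,a)$,

$$\Delta_{t+1}^2\le\Delta_t^2-2\eta\,\psi_t\Delta_t+4\eta^2 .$$

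Summing over $t$ gives $\sum_t\psi_t\Delta_t\le1/(2\eta)+2\eta T=2\sqrt T$.

Every $\psi_t$ vanishes outside the set $Z$ of tails that agree with some option. Fix an option. The tails that agree with it and begin at a given landmark have total $B$-mass at most $1$. So do those that agree with it and have no landmark. Therefore

$$\sum_{z\in Z}B(z)\le K(|L_v|+1)\le K(KHN+1).$$

Averaging (7) over $t$ now yields

$$\frac{\alpha}{|O_j|}\,\mathbb E\,\mathrm{gap}(h,v)\le\frac{2|A|K(KHN+1)}{\sqrt T}+8|A|\varepsilon_3\le10|A|\varepsilon_3 .$$

Since $|O_j|\le K$, we conclude that $\mathbb E\,\mathrm{gap}(h,v)\le10|A|K\varepsilon_3/\alpha\le\varepsilon/(4H^2)$. ∎
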